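# ON THE BEST ATTAINABLE ACCURACY IN ESTIMATING THE ENDPOINT OF A DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

Suppose the tail of a distribution at distance $y$ from its endpoint $\theta$ equals $cy^{k+1}$, where $k\ge1$, up to a relative error of at most $Ay^\ell$. We find, with its exact constant, the smallest asymptotic error bound which an estimator of $\theta$ can guarantee when the two one-sided error probabilities have a prescribed common level. The exponent $k$ may be known or unknown, and the result is uniform as $k$ approaches the critical value 1. For known $k>1$ the optimal estimator is explicit. When $\ell$ and $A$ are unknown we construct one estimator which, for every $k>1$, has the best adaptive rate and constant in probability. At $k=1$ it loses only a factor which is bounded in the sample size, and whose growth as $\ell\to0$ is the least possible.

**1. Introduction and summary.** Let $X_{n1}\le\cdots\le X_{nn}$ be the order statistics of a random sample from a distribution function $F$ with upper endpoint $\theta$, and suppose that

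$$1-F(\theta-y)=cy^{k+1}\{1+O(y^\ell)\}\quad\text{as } y\downarrow0, \tag{1}$$

where $k\ge1$ and $c,\ell>0$. Put $\nu=1/(k+1)$, $\tau=2\ell/(2\ell+k+1)$ and

$$I(r)=\int_1^r s^{-2\nu}\,ds,\qquad \sigma_n(r)=(cn)^{-\nu}I(r)^{-1/2}. \tag{2}$$

For known $k$, Hall (1982, Theorem 2) proved that a likelihood estimator based on the $r$ largest observations is asymptotically $N(\theta,\sigma_n^2(r))$. His conditions are $r\to\infty$ and $r=o(n^{\min(\tau,2/3)})$, with $O$ in place of $o$ if $k=1$. He showed that this variance is optimal for the given $r$, and he also considered unknown $k$.

Two questions remain. When $k>1$, every permitted sequence $r$ is beaten by a larger one, so efficiency for given $r$ does not tell us how accurately $\theta$ can be estimated. Moreover the choice of $r$ requires knowledge of $\ell$.

Further limit theorems for endpoint estimators were obtained by Smith (1987), Csörgő and Mason (1989), Falk (1995) and Wang, Peng, Qi and Xu (2019). Ferreira, de Haan and Peng (2003) selected $r$ by the bootstrap, while Li, Peng and Xu (2011) and Cai, de Haan and Zhou (2013) removed the leading bias term. These last three papers need the remainder in (1) to have a definite asymptotic form. The optimal orders of magnitude for known $\ell$ are suggested by this literature, and we do not claim them as new.

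More is known about the related problem of estimating a tail index. Hall and Welsh (1984) found the best rate, and Drees (2001) obtained minimax bounds with constants from a white noise approximation; see also Zhou (2026). Carpentier and Kim (2015) and Boucheron and Thomas (2015) showed that adaptation costs a power of $\log\log n$, leaving the constant undetermined. We know of no published counterpart for the endpoint of the sharp results below.

In Section 2 we take $\ell$ and the constant implicit in (1) as known. We determine the asymptotically shortest equal-tailed error bound among all estimators based on the whole sample. In Section 3 we give the optimal weights for known $k>1$. In the case $k=2$, $\ell=1$, Hall's estimator with the best $r$ of order $n^\tau$ needs about 84% more observations to give the same guarantee. Section 4 treats adaptation, and Section 5 contains the proofs.

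Our criterion throughout is the probability of a given error, and we make no claim about minimax mean square error. For unknown $k>1$ the constant is the value of a convex minimisation problem which we do not solve in closed form. The case $k<1$ is not considered.

Several of our tools are borrowed. The equal-tailed criterion is that of Huber (1968). The duality between linear estimators and hardest pairs of alternatives comes from the Gaussian theory of Donoho (1994); for one-sided bounds see Armstrong and Kolesár (2018). Our selection rule is a variant of those of Lepski (1990) and Goldenshluger and Nemirovski (1997), with thresholds depending on the scale as in Dümbgen and Spokoiny (2001). The connection between sharp adaptation and optimal recovery appears in Lepski and Spokoiny (1997) and Klemelä and Tsybakov (2001).

We write $\Phi$ for the standard normal distribution function, $X(s)=X_{n,n-\lceil s\rceil+1}$ for $0<s\le n$, and

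$$\rho=\nu\ell,\qquad \beta=\frac{2\ell+2}{2\ell+k+1}=\frac{2(\nu+\rho)}{2\rho+1}.$$

Note that $\tau=2\rho/(2\rho+1)$.

**2. The case $k\ge1$, with $\ell$ and $A$ known.** Let $\Pi=[1,\infty)\times(0,\infty)^3$. For $\pi=(k,c,\ell,A)\in\Pi$, let $\mathcal H(\pi)$ consist of all $F$ with a finite upper endpoint $\theta$ such that

$$|1-F(\theta-y)-cy^{k+1}|\le Acy^{k+1+\ell}\quad\text{whenever } y>0,\ cy^{k+1}\le\tfrac12. \tag{3}$$

Every $F$ satisfying (1) belongs to $\mathcal H(\pi)$ for some $A$. The constant $c$ is always unknown.

We treat known and unknown $k$ together. Let $\mathcal N$ be the linear span of the function $u$ if $k$ is known, and of $u$ and $u\log u$ if $k$ is unknown. A finite signed measure $m$ with compact support in $(0,\infty)$ is called *admissible* if $\int u^{1-\nu}dm=1$ and $\int q\,dm=0$ for all $q\in\mathcal N$. Define

$$v(m)^2=\int_0^\infty m(u,\infty)^2du,\qquad b(m)=\int u^{1+\rho}\,d|m|,\qquad \Delta=\inf\{v(m)+b(m)\}, \tag{4}$$

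the infimum being over admissible $m$. The quantities $v(m)$ and $b(m)$ will govern the standard deviation and the largest bias of the statistic $\int X(ru)u^{1-\nu}m(du)$. Put

$$D=D(\nu,\rho)=\nu\Delta(1-2\nu)^{-1/2}\quad\text{if } k>1,\qquad D=1\quad\text{if } k=1. \tag{5}$$

By Lemma 1 below, $D$ is positive and continuous, including at $k=1$. Finally, for $z>0$ let

$$r_n(z)=(z/A)^{2(1-\tau)}(cn)^\tau,\qquad \psi_n(z)=zD\,\sigma_n(r_n(z)). \tag{6}$$

For fixed $\pi$ and $z$,

$$\psi_n(z)\sim\begin{cases}\nu\Delta A^{1-\beta}\{z^2/(cn)\}^{\beta/2}, & k>1,\\[2pt] z\,\{(\ell+1)/(\ell cn\log n)\}^{1/2}, & k=1.\end{cases} \tag{7}$$

THEOREM 1. *Let $\ell$, $A$ and $z>0$ be given, and let $k\ge1$ be either known or unknown. There is an estimator $\hat\theta$ such that, on a suitable probability space,*

$$\hat\theta-\theta=\psi_n(z)\{\beta Z_n/z+(1-\beta)Y_n+o_p(1)\}, \tag{8}$$

*where $Z_n$ is standard normal and $|Y_n|\le1$. Consequently*

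$$\max_\pm P_F\{\pm(\hat\theta-\theta)>\psi_n(z)\}\le\Phi(-z)+o(1). \tag{9}$$

*Both statements are uniform in $F\in\mathcal H(\pi)$ and in $(k,c)$ in compact subsets of $[1,\infty)\times(0,\infty)$.*

For a lower bound the unknown parameters must be allowed to vary. Let $\mathcal H_n(\pi)$ be the union of the classes $\mathcal H(k',c',\ell,A)$ with $k'\ge1$ and $|k'-k|+|c'-c|\le(\log n)^{-2}$, where $k'=k$ if $k$ is known. Over this neighbourhood $\psi_n(z)$ changes by a factor $1+o(1)$. Hence (8) and (9) hold uniformly on $\mathcal H_n(\pi)$.

THEOREM 2. *Let $z>0$ and $0<\varepsilon<1$, and let $\pi=\pi_n$ be any sequence in a compact subset of $\Pi$. Every sequence of estimators $\tilde\theta$ satisfies*

$$\liminf_{n\to\infty}\ \sup_{F\in\mathcal H_n(\pi)}\ \max_\pm P_F\{\pm(\tilde\theta-\theta)>(1-\varepsilon)\psi_n(z)\}\ge\Phi(-z).$$

Thus $\psi_n(z)$ is the exact asymptotic minimax error at level $\Phi(-z)$.

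When $k=1$ we have $\beta=1$, and (8) is a central limit theorem with variance $(\ell+1)/(\ell cn\log n)$. For known $k$ and $\ell\le2$ this is the best variance allowed by Hall's theorem, and for $\ell>2$ it is smaller. Theorem 2 shows that no use of the remaining observations can improve upon it.

**3. The case $k>1$, with $k$, $\ell$ and $A$ known.** Here the problem (4) can be solved explicitly. We shall see that the equation

$$\rho(1-\nu)(x^{-\nu}-1)(1+x^{1+\rho})=\nu(1+\rho)(1-x^{1-\nu})(1+x^\rho) \tag{10}$$

has exactly one root $x$ in $(0,1)$. Define $u_1<u_2<u_3$ by

$$u_3^{\nu+\rho}=\frac\nu\rho,\qquad u_2^{\nu+\rho}=\frac{\nu(1-x^{1-\nu})}{\rho(1+x^{1+\rho})},\qquad u_1=xu_2 .$$

Let

$$w(u)=\begin{cases}\nu(1-\nu)u^{-2\nu}+\rho(1+\rho)u^{\rho-\nu}, & 0<u<u_1,\\ \nu(1-\nu)u^{-2\nu}-\rho(1+\rho)u^{\rho-\nu}, & u_2<u<u_3,\\ 0 & \text{otherwise},\end{cases}$$

and put $w_0=\int w(u)\,du$.

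THEOREM 3. *Let $k>1$ be fixed and known. Then $\Delta=(\beta w_0)^{-\beta/2}$. Put $r^*=(\beta w_0)^{\tau-1}r_n(z)$, with $c$ replaced by the pilot estimate described in Section 5. Then*

$$\hat\theta=w_0^{-1}\int_0^{u_3}X(r^*u)\,w(u)\,du$$

*satisfies (8) and (9), uniformly in $F\in\mathcal H(\pi)$ and in $c$ in compact sets.*

The estimator gives positive weight to one block of order statistics and negative weight to a second, and it ignores those in between.

For example, let $k=2$ and $\ell=1$, so that $\nu=\rho=1/3$ and $\beta=4/5$. Then $u_1\approx0.023$, $u_2\approx0.859$, $u_3=1$ and $\Delta\approx2.22$. Hall's estimator corresponds to the measure $m_H$ with density $\frac23u^{-4/3}$ on $(0,1)$ and mass $-1$ at 1, for which $v^2=3$ and $b=5/3$. With the best $r$ of order $n^{2/5}$, its error bound is given by (7) with $\Delta$ replaced by

$$v^\beta b^{1-\beta}\beta^{-\beta}(1-\beta)^{-(1-\beta)}\approx2.83 .$$

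The corresponding ratio of sample sizes is about $1.84$. This comparison is justified after the proof of Theorem 3.

**4. The case $k\ge1$, with $\ell$ and $A$ unknown.** The effect of not knowing $\ell$ and $A$ is to replace $z$ by

$$\lambda_n=\{2\log\log(16R_n)\}^{1/2},\qquad R_n=I(n)/I(n^\tau). \tag{11}$$

The ratio $R_n$ compares the information which the sample would contain under an exact power law with the part which can be used under (1). The factor 16 merely keeps $\lambda_n$ away from zero.

THEOREM 4. *Let $k\ge1$ be either known or unknown. There is an estimator $\hat\theta$, not depending on $c$, $\ell$ or $A$, with the following property. For each $\varepsilon>0$ there is a constant $C(\varepsilon)$ such that, for every compact $\Pi_0\subset\Pi$,*

$$\limsup_{n\to\infty}\ \sup_{\pi\in\Pi_0}\ \sup_{F\in\mathcal H(\pi)}P_F\{|\hat\theta-\theta|>(1+\varepsilon)\psi_n(\lambda_n)+C(\varepsilon)\sigma_n(n)\}\le\varepsilon .$$

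For fixed $k>1$ the term $\sigma_n(n)$ is of order $n^{-1/2}$, which is negligible, and $\lambda_n^2\sim2\log\log n$. Hence for every $\varepsilon>0$, with probability tending to one,

$$|\hat\theta-\theta|\le(1+\varepsilon)\,\nu\Delta A^{1-\beta}\left(\frac{2\log\log n}{cn}\right)^{(\ell+1)/(2\ell+k+1)} .$$

For $k=1$ we have $R_n=1/\tau$, which does not depend on $n$. The same estimator therefore converges at the optimal rate $(n\log n)^{-1/2}$ for every $\ell>0$. Its error bound exceeds $\psi_n(1)$ by a factor which is asymptotic to $(1+\varepsilon)\{2\log\log(1/\ell)\}^{1/2}$ as $\ell\to0$. The next result shows that neither conclusion can be improved.

THEOREM 5. *Fix $c$, $A$, $\ell_1>0$ and $0<\varepsilon<1$. For any sequence of estimators $\tilde\theta$ and $0<\ell_0<\ell_1$, put*

$$p_n(\ell_0)=\sup_{\ell_0\le\ell\le\ell_1}\ \sup_{F\in\mathcal H_n(\pi)}P_F\{|\tilde\theta-\theta|>(1-\varepsilon)\psi_n(\lambda_n)\}.$$

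(i) *If $k>1$ is fixed, or more generally if $k=k_n$ is bounded and $(k-1)\log n\to\infty$, then $p_n(\ell_0)\to1$ for every $\ell_0$.*

(ii) *If $k=1$ then $\lim_{\ell_0\to0}\liminf_{n\to\infty}p_n(\ell_0)=1$.*

For $k=1$ and a fixed interval of values of $\ell$, we have not determined the best bounded factor.

**5. Proofs.** Write $L=\log n$. The letter $C$ stands for positive constants which may change from line to line. The parameter $\pi$ lies in a compact subset of $\Pi$, and all bounds are uniform in $\pi$ and in $F\in\mathcal H(\pi)$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to 1 on $(-\infty,1]$ and to 0 on $[2,\infty)$.

Since $I(r)=\int_0^{\log r}e^{(1-2\nu)x}dx$, we have $I(r)\ge\log r$ and

$$\max\Big(1-2\nu,\frac1{\log r}\Big)\le\frac{d\log I(r)}{d\log r}=\frac{r^{1-2\nu}}{I(r)}\le1-2\nu+\frac1{\log r}. \tag{12}$$

In particular $I(r)/\log r$ is nondecreasing.

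PROOF OF THEOREM 1. We begin with the problem (4). Let $\mathcal B$ be the set of absolutely continuous functions $g$ on $[0,\infty)$ with $g(0)=0$ and $\int g'^2\le1$. Since $\int g\,dm=\int g'(u)\,m(u,\infty)\,du$, we have $v(m)=\max_{g\in\mathcal B}\int g\,dm$. Suppose $g\in\mathcal B$ and $q\in\mathcal N$ satisfy

$$|g(u)-xu^{1-\nu}-q(u)|\le u^{1+\rho},\qquad u>0. \tag{13}$$

Integrating against an admissible $m$ gives $x\le v(m)+b(m)$, and so $x\le\Delta$.

If $m$ is admissible, so is $h^{\nu-1}$ times its image under the map $u\mapsto hu$. This dilation changes $v+b$ into

$$h^{\nu-1/2}v+h^{\nu+\rho}b. \tag{14}$$

When $\nu<\frac12$, the dilation which minimises (14) has $v=\beta(v+b)$.

LEMMA 1. (i) *Let $\nu<\frac12$ and $0<t<1$. There exist $0<\delta<\frac12$, $g\in C^1(0,\infty)$ and $p(u)=t\Delta u^{1-\nu}+a_1u+a_2u\log u$, with $a_2=0$ if $k$ is known, such that*

$$g=p\ \text{ on }(0,2\delta],\qquad g=0\ \text{ on }[1/\delta,\infty),\qquad \int g'^2<t,\qquad |g-p|\le t^{1/2}u^{1+\rho}.$$

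*If $(\nu',\rho',x)$ is sufficiently close to $(\nu,\rho,t\Delta)$ and $p^*(u)=xu^{1-\nu'}+a_1u+a_2u\log u$, then*

$$|g(u)-p^*(u)|\le t^{1/4}u^{1+\rho'}\quad\text{for all } u\ge\delta. \tag{15}$$

(ii) *The function $D$ is positive and continuous on $(0,\frac12]\times(0,\infty)$.*

PROOF. (i) Let $S\subset(0,\infty)$ be a finite set containing 1 and 2. Consider the restrictions to $S$ of the functions $g+\eta+q$, where $g\in\mathcal B$, $|\eta|\le u^{1+\rho}$ and $q\in\mathcal N$. They form the sum of a compact convex set and a subspace, which is closed and convex.

If $\Delta u^{1-\nu}$ lay outside this set, separation would give a measure $m$ on $S$ which annihilates $\mathcal N$ and satisfies $\Delta\int u^{1-\nu}dm>v(m)+b(m)$. This contradicts (4). Hence there are pairs $(g,q)$ satisfying (13) on $S$ with $x=\Delta$. The set of such pairs is weakly compact, because the inequalities at 1 and 2 bound $q$. By the finite intersection property, some pair $(g_0,q_0)$ satisfies (13) everywhere with $x=\Delta$.

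Put $p=t(\Delta u^{1-\nu}+q_0)$, and for small $h>0$ let

$$g_h(u)=\chi(u/h)p(u)+\{\chi(hu)-\chi(u/h)\}\,tg_0(u).$$

Since $|p|\le tu^{1+\rho}$ for large $u$, we have $|g_h-p|\le tu^{1+\rho}$ when $h$ is small. Hardy's inequality gives $g_0/u\in L^2(0,\infty)$, and both $p'$ and $p/u$ belong to $L^2(0,1)$. Therefore $g_h'\to tg_0'$ in $L^2$ as $h\to0$.

Fix $h$ so that $\int g_h'^2<t$. The function $g_h$ equals $p$ near zero and vanishes near infinity. On the compact interval in between, approximate it by a smooth function in the Sobolev norm $H^1$, and hence uniformly. This produces $g$.

The bound (15) holds on any bounded interval $[\delta,M]$ by uniform convergence. It holds beyond a sufficiently large $M$ because there $g=0$ and $|p^*|\le Cu\log u$.

(ii) Take $g=x\chi(u)u^{1-\nu}$ and $q=0$. Then (13) holds for $0<x\le1$, and

$$\int g'^2=x^2\{(1-\nu)^2/(1-2\nu)+O(1)\}.$$

Therefore $\Delta>0$ for $\nu<\frac12$, and $\liminf D\ge1$ as $\nu\uparrow\frac12$, uniformly in $\rho$.

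Let $\nu<\frac12$. If $m$ is admissible for $\nu$, then $m/\int u^{1-\nu'}dm$ is admissible for nearby $\nu'$. Thus $\Delta$ is upper semicontinuous. With the notation of (i) and $x=t\Delta$, the function $g+\chi(u/\delta)(p^*-g)$ belongs to $\mathcal B$ and satisfies (13) at all nearby $(\nu',\rho')$. Thus $\Delta$ is also lower semicontinuous.

It remains to bound $D$ from above near $\nu=\frac12$. For $\frac14\le\nu\le\frac12$ and $0<x<1$, take the measure with density $u^{-1-\nu}$ on $[x,1]$. Add atoms at 1 and 2 so that it annihilates $u$ and $u\log u$. Their masses are bounded uniformly in $x$ and $\nu$.

Let $H=\int_x^1u^{-2\nu}du$. The integral of $u^{1-\nu}$ against this measure is $H+O(1)$. For $u<2$ the mass of $(u,\infty)$ is $\nu^{-1}\max(u,x)^{-\nu}+O(1)$. For large $H$, normalisation therefore gives an admissible $m$ with

$$\begin{gathered}v(m)=\nu^{-1}H^{-1/2}\{1+O(H^{-1/2})\},\qquad b(m)+\int u\,d|m|=O(H^{-1}),\\ \int u^{1/2}d|m|\le C\{H^{-1}\log(1/x)\}^{1/2}.\end{gathered} \tag{16}$$

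The last bound follows from the Cauchy–Schwarz inequality. As $x\to0$ we have $H\to1/(1-2\nu)$. Hence $\limsup D\le1$ as $\nu\uparrow\frac12$, locally uniformly in $\rho$. ∎

Define

$$d=\frac D\nu\Big\{\frac{r^{1-2\nu}}{I(r)}\Big\}^{1/2},\qquad \omega(r)=\nu(cn)^{-\nu}r^{\nu-1/2},\qquad \zeta(r)=Ar^{1/2}\Big(\frac r{cn}\Big)^\rho .$$

Then $\omega(r)d=D\sigma_n(r)$ and $\zeta(r_n(z))=z$. Let $\mathcal K\subset(0,\frac12]\times(0,\infty)$ be a compact rectangle containing, in its relative interior, all pairs $(\nu,\rho)$ under consideration.

LEMMA 2. *Given $\varepsilon>0$ there is a $K\ge4$ such that the following holds for large $n$. Whenever $(\nu,\rho)\in\mathcal K$ and $\exp(L^{1/2})\le r\le n$, there is an admissible measure $m=m[\nu,\rho,r]$ on $[L^4/r,K]$ with*

$$|v(m)-\beta d|\le\varepsilon d,\qquad b(m)\le(1-\beta+\varepsilon)d, \tag{17}$$

$$\int u\,d|m|\le Kd,\qquad \int u^{1/2}d|m|\le KL^{1/2}d. \tag{18}$$

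PROOF. For $\nu\ge\frac12-\delta$ use the measure in (16) with $x=L^4/r$. Since $I(L^4)/I(r)\le4\log L/\log r\to0$, we have $H\sim r^{2\nu-1}I(r)$. Thus $\nu^{-1}H^{-1/2}\sim d/D$, and by (12), $H\ge1/(3\delta)$ for large $n$. Both $D$ and $\beta$ tend to 1 as $\nu\to\frac12$. Therefore (17) and (18) hold if $\delta$ is small enough.

For $\nu\le\frac12-\delta$ we have $d\to\Delta$ uniformly. At each point choose a measure with $v+b$ close to $\Delta$, and dilate it so that $v=\beta(v+b)$. By continuity of $\Delta$, this measure serves in a neighbourhood of the point after renormalisation. Finitely many neighbourhoods suffice. ∎

The construction makes $m$ a measurable function of its arguments. Given a trial value $\nu_0$ and $m=m[\nu_0,\rho_0,r]$, define

$$T=\int\{X(ru)+\tilde y\,u^{\tilde\nu}\}\,u^{1-\nu_0}m(du), \tag{19}$$

where, following Pickands (1975),

$$\tilde\nu=\log_2\frac{X(2r)-X(4r)}{X(r)-X(2r)},\qquad \tilde y=\frac{X(r)-X(2r)}{2^{\tilde\nu}-1}.$$

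Both are set equal to zero if either is undefined. When $k$ is known we take $\nu_0=\nu$ and omit the term $\tilde yu^{\tilde\nu}$.

LEMMA 3. *The sample and a Brownian motion $W$ can be defined on one probability space so that the following holds uniformly on events of probability tending to one. Let $r\ge\exp(L^{1/2})$, $\zeta(r)\le L^{1/2}$ and $|\nu_0-\nu|\le L^{-4}$. Let $m$, $b(m)$ and $d$ be computed at $(\nu_0,\rho_0)\in\mathcal K$. Then*

$$|\theta-T-\omega(r)v(m)Z|\le\omega(r)\big[\zeta(r)\{b(m)+Cd\,|\rho-\rho_0|\}+o(d)\big], \tag{20}$$

*where $W_r(u)=r^{-1/2}W(ru)$, and $Z=\int W_r\,dm/v(m)$ is standard normal.*

PROOF. We may take $X(s)=F^{-1}(1-S_{\lceil s\rceil}/S_{n+1})$, where the $S_j$ are partial sums of independent standard exponential variables. By Komlós, Major and Tusnády (1976), $W$ can be chosen so that $\max_{j\le n}|S_j-j-W(j)|=O(\log n)$ almost surely. We may therefore work on the event that

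$$|S_{\lceil s\rceil}-s-W(s)|\le CL,\qquad |W(s)|\le(sL)^{1/2},\qquad 1\le s\le n+1.$$

Inverting (3) gives

$$\theta-F^{-1}(1-p)=(p/c)^\nu\{1+\nu e(p)\},\qquad |e(p)|\le A(p/c)^\rho\{1+O(p^\rho)\}.$$

The condition on $\zeta(r)$ ensures that $r/n$ is at most a negative power of $n$. Put $y=(r/cS_{n+1})^\nu$. For $L^4/r\le u\le K$, Taylor's formula yields

$$\theta-X(ru)=yu^\nu+\nu yr^{-1/2}u^{\nu-1}\{W_r(u)+\eta(u)+O(Lr^{-1/2})\}, \tag{21}$$

where $|\eta(u)|\le\{1+O(L^{-1})\}\zeta(r)u^{1+\rho}$.

On this range we have

$$|W_r(u)|+|\eta(u)|\le C(uL)^{1/2},\qquad Lr^{-1/2}\le u^{1/2}/L,\qquad u^{\nu-\nu_0}=1+O(L^{-3}).$$

Also $\nu yr^{-1/2}=\omega(r)\{1+O((L/n)^{1/2})\}$. It follows from (18) that

$$\int\{\theta-X(ru)-yu^\nu\}u^{1-\nu_0}dm=\omega(r)\Big\{\int(W_r+\eta)\,dm+o(d)\Big\}. \tag{22}$$

If $k$ is known, the left side equals $\theta-T$. Otherwise it differs from $\theta-T$ by $\int(\tilde yu^{\tilde\nu}-yu^\nu)u^{1-\nu_0}dm$. Applying (21) at $u=1,2,4$ shows that

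$$\epsilon_1=\tilde y/y-1=O\{(L/r)^{1/2}\},\qquad \epsilon_2=\tilde\nu-\nu=O\{(L/r)^{1/2}\}. \tag{23}$$

Since $|\log u|\le L$ on the support of $m$,

$$(\tilde yu^{\tilde\nu}-yu^\nu)u^{1-\nu_0}=yu\{\epsilon_1+\epsilon_2\log u+O(L^3r^{-1}+L^{-3/2}r^{-1/2})\}.$$

The measure $m$ annihilates the first two terms. By (18) the remainder integrates to $o(\omega(r)d)$.

Finally, $|u^\rho-u^{\rho_0}|\le C|\rho-\rho_0|$ on $(0,K]$. Hence (18) gives

$$\Big|\int\eta\,dm\Big|\le\zeta(r)\{b(m)+Cd|\rho-\rho_0|\}+o(d),$$

and (20) follows from (22). ∎

We now construct the pilot estimates. Set aside $n'=\lceil n/L\rceil$ observations, and compute $\tilde\nu$ and $\tilde y$ from them at $r_0=\exp(L^{1/2})$. Let $\nu_0$ be the point nearest to $\tilde\nu$ in the $\nu$-range of $\mathcal K$, or let $\nu_0=\nu$ if $k$ is known. Let $c_0=r_0/(n'\tilde y^{1/\nu_0})$. By (23), with probability tending to one,

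$$|\nu_0-\nu|+|c_0/c-1|\le L^{-4}. \tag{24}$$

Replacing $n$ by $n-n'$ changes all the normalising quantities in our theorems by factors $1+o(1)$. We therefore write $n$ for the size of the remaining sample, and argue conditionally on pilot values satisfying (24). Whenever an estimator is undefined we set it equal to $X_{nn}$.

Let $r$ be $r_n(z)$ computed from $\nu_0$ and $c_0$, and take $\rho_0=\nu_0\ell$ in (19). Then $\zeta(r)\to z$, $\rho_0-\rho\to0$ and $\omega(r)d\sim\psi_n(z)/z$. By (17) and (20), the statistic $T$ satisfies (8) with $Z_n=-Z$, apart from an extra term in the braces of size at most $\varepsilon(|Z|/z+1)$.

Perform this construction for a sequence $\varepsilon_j\to0$ and an increasing sequence of compact parameter sets which eventually contains every compact set. Letting $j=j(n)\to\infty$ sufficiently slowly gives (8). By (8), the inequality $\pm(\hat\theta-\theta)>\psi_n(z)$ implies $\pm Z_n>z+o_p(1)$, and this proves (9). ∎

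PROOF OF THEOREM 2. Define $F_0$ by $1-F_0(-y)=cy^{k+1}$ for $0\le y\le c^{-\nu}$, and let $P_0$ be the law of a sample of size $n$ from $F_0$. The following lemma will also be used for Theorem 5.

LEMMA 4. *Let $\pi=\pi_n$ converge in $\Pi$, let $z=z_n=o(L^{1/2})$ be bounded away from zero, and let $0<t<1$. For large $n$ there are $F_\pm\in\mathcal H_n(\pi)$, with endpoints $\pm t\psi_n(z)$, whose sample laws $P_\pm$ have the following properties for any events $E_n$. If $z$ is fixed, then*

$$P_-(E_n)+P_+(E_n^c)\ge2\Phi(-z)+o(1). \tag{25}$$

*In general, with $C_t$ depending only on $t$,*

$$P_-(E_n)\le\exp\{(1+t)z^2/4\}P_0(E_n)+C_tz^{-2}+o(1). \tag{26}$$

PROOF. Put $r=r_n(z)$, $y_r=(r/cn)^\nu$ and $\kappa=zr^{-1/2}=Ay_r^\ell$. Then $\kappa$ is at most a negative power of $n$, and $\psi_n(z)=\nu d\kappa y_r$.

If $\lim k>1$, take $g,\delta,a_1,a_2$ from Lemma 1(i) at the limiting values of $(\nu,\rho)$. In this case $d$ converges to the limiting value of $\Delta$. If $k\to1$, take $g=0$, $a_1=a_2=0$ and $\delta=\frac14$. In this case $d\to0$, by (12). In both cases write

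$$p^*(u)=td\,u^{1-\nu}+a_1u+a_2u\log u.$$

Define $k_\pm$ by $k_\pm+1=(k+1)(1\pm a_2\kappa)$, and let

$$G_\pm(y)=re^{\pm a_1\kappa}(y/y_r\pm\nu td\kappa)_+^{k_\pm+1}=nc_\pm\{y\pm t\psi_n(z)\}_+^{k_\pm+1}.$$

The second equality defines $c_\pm$, and $c_\pm=c\{1+O(\kappa L)\}$. With $u=(y_+/y_r)^{k+1}$, set

$$n\{1-F_\pm(-y)\}=\chi(u/\delta)G_\pm(y)+\{1-\chi(u/\delta)\}\,r\{u\pm\kappa g(u)\},\qquad u\le n/r. \tag{27}$$

The corresponding expression for $F_0$ is $ru$. Uniformly in $\delta\le u\le n/r$,

$$G_\pm=r\{u\pm\kappa p^*(u)+O(\kappa^2L^2u)\}. \tag{28}$$

On $[\delta,2\delta]$ this expansion may be differentiated, and there $p^*-g\to0$ in $C^1$. Hence for $u\ge\delta$ the ratio of the derivatives of $F_\pm$ and $F_0$ is $1\pm\kappa\{g'(u)+o(1)\}$, and it equals 1 for $u\ge1/\delta$. In particular $F_\pm$ are distribution functions.

To verify (3) we must show that the right side of (27) differs from $G_\pm$ by at most $AG_\pm\{y\pm t\psi_n(z)\}^\ell$ whenever $0<G_\pm\le n/2$. By (28) this range lies within $u\le n/r$. For $u\le\delta$ the difference is zero. For $u\ge\delta$ it is at most $r\kappa\{|g-p^*|+o(u)\}$, while the permitted amount is $\{1+o(1)\}r\kappa u^{1+\rho}$. The required inequality follows from (15) if $\lim k>1$, and from $d\to0$ otherwise. Thus $F_\pm\in\mathcal H_n(\pi)$.

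Next put $h=\nu td\kappa r^\nu=tDzI(r)^{-1/2}$. Since $I(r)\ge\log r\ge L/C$, we have $h\to0$. Under each of $F_0$ and $F_\pm$, the expected number of observations in the region $u\le h/r$ is asymptotic to $h$. Thus with probability tending to one this region contains no observation.

Define $\xi_\pm=0$ on that region and $\xi_\pm=dF_\pm/dF_0-1$ on the rest of the support. For $h/r<u\le\delta$,

$$1+\xi_\pm=(1\pm a_2\kappa)\exp\{\pm\kappa(a_1+a_2\log u)\}\{1\pm h(ru)^{-\nu}\}^{k_\pm}.$$

Here $|\log u|\le CL$ and $h(ru)^{-\nu}\le h^{1-\nu}$, so each factor tends uniformly to 1. Consequently

$$\xi_\pm=\pm\kappa\{p^{*\prime}(u)+o(d\,u^{-\nu}+1+|\log u|)\}.$$

Now $n\int\xi_\pm^2\,dF_0=r\int\xi_\pm^2\,du$. If $\lim k>1$, dominated convergence shows that this equals $z^2\{\int g'^2+o(1)\}$. If $k\to1$, we use

$$\int_{h/r}^\delta u^{-2\nu}du\le r^{2\nu-1}\{I(r)+\log(1/h)\}\sim r^{2\nu-1}I(r)$$

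to obtain the bound $z^2\{t^2k^2D^2+o(1)\}=z^2\{t^2+o(1)\}$. In both cases, therefore,

$$\sup|\xi_\pm|\to0,\qquad n\int\xi_\pm\,dF_0\to0,\qquad n\int\xi_\pm^2\,dF_0\le tz^2\ \text{ for large } n. \tag{29}$$

Let $\Lambda_\pm$ be the sum of $\log(1+\xi_\pm)$ over the sample. When the excluded region is empty, $\Lambda_\pm$ is the log likelihood ratio of $P_\pm$ to $P_0$.

For fixed $z$, pass to a subsequence along which $n\int(\xi_+-\xi_-)^2dF_0\to s^2$, where $0\le s\le2z$. By (29), Taylor expansion and Lindeberg's theorem, $\Lambda_+-\Lambda_-$ is asymptotically $N(\pm s^2/2,s^2)$ under $P_\pm$. By the Neyman–Pearson lemma the least possible sum of error probabilities tends to $2\Phi(-s/2)$. This proves (25).

For general $z$, (29) shows that under $P_-$ the variable $\Lambda_-$ has mean at most $\{t/2+o(1)\}z^2$ and variance at most $z^2$. By Chebyshev's inequality,

$$P_-\{\Lambda_->(1+t)z^2/4\}\le C_tz^{-2}.$$

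Changing measure on the complementary event gives (26). ∎

To prove Theorem 2 it suffices to consider subsequences along which $\pi_n$ converges. Apply (25) with $t>1-\varepsilon$ and $E_n=\{\tilde\theta\ge0\}$. Under $F_-$ the event $E_n$ entails $\tilde\theta-\theta\ge t\psi_n(z)$. Under $F_+$ its complement entails $\theta-\tilde\theta>t\psi_n(z)$. ∎

PROOF OF THEOREM 3. Let $a=\min_{u>0}(u^{-\nu}+u^\rho)$, which is attained at $u_3$, and put

$$g_\pm(u)=u^{1-\nu}-au\pm u^{1+\rho}.$$

Then $g_+\ge0$ and $g_+(u_3)=g_+'(u_3)=0$. The function $g_+''$ has a single zero, at which it changes from negative to positive. The function $g_-$ is strictly concave, positive near zero and negative at $u_3$.

Let $l_s$ be the tangent to $g_-$ at $s$, and let $\phi(s)=\min_{u\ge s}\{g_+(u)-l_s(u)\}$. The function $\phi$ is continuous and strictly increasing. It is negative at the maximiser of $g_-$ and positive at the positive zero of $g_-$. It therefore has a unique zero $u_1$, and $l_{u_1}$ touches $g_+$ at some $u_2>u_1$, where $g_+''(u_2)\ge0$.

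Conversely, suppose $l_s$ is tangent to $g_+$ at a point beyond $s$. Then $g_+-l_s$ has a zero in $(0,s)$ and a double zero beyond $s$. By Rolle's theorem it has no others, and so $\phi(s)=0$. Thus the common tangent is unique. Equating slopes and intercepts, with $x=u_1/u_2$, gives

$$(1-\nu)(x^{-\nu}-1)=(1+\rho)u_2^{\nu+\rho}(1+x^\rho),\qquad \nu(1-x^{1-\nu})=\rho u_2^{\nu+\rho}(1+x^{1+\rho}).$$

These equations are equivalent to (10) and the stated formula for $u_2$.

Let $g$ equal $g_-$ on $[0,u_1]$, $l_{u_1}$ on $[u_1,u_2]$, $g_+$ on $[u_2,u_3]$, and zero thereafter. Then $g\in C^1(0,\infty)$ and $g_-\le g\le g_+$. Put $J=\int g'^2$ and

$$m_0(du)=-g''(u)\,du=u^{\nu-1}w(u)\,du.$$

We have $m_0(u,\infty)=g'(u)$. Hence $v(m_0)^2=J$ and $\int u\,dm_0=\int g'=0$. Moreover $m_0$ is positive where $g=g_-$ and negative where $g=g_+$, so that

$$J=\int g\,dm_0=w_0-b(m_0).$$

Let $h=J^{-1/(2\rho+1)}$. The function $h^{1+\rho}g(u/h)$ belongs to $\mathcal B$ and satisfies (13) with $x=h^{\nu+\rho}$. On the other hand, by (14) the dilation of $m_0/w_0$ by $h$ has

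$$v+b=h^{\nu+\rho}\{J+b(m_0)\}/w_0=h^{\nu+\rho}.$$

We can make this measure admissible by removing a short initial interval, adding a small atom and renormalising. These operations change $v$ and $b$ arbitrarily little. Therefore $\Delta=h^{\nu+\rho}=J^{-\beta/2}$. For the same reason no other dilation has a smaller value of $v+b$. Hence $v=\beta(v+b)$, which says that $J=\beta w_0$.

Since $\int u^\nu w(u)\,du=0$, we have, in the notation of (21) with $r=r^*$,

$$\theta-\hat\theta=w_0^{-1}\int\{\theta-X(r^*u)-yu^\nu\}\,w(u)\,du.$$

By monotonicity of $X(\cdot)$, the range $u<L^4/r^*$ contributes $O\{y(L^4/r^*)^{1-\nu}\}=o(\omega(r^*))$. On the remaining range we apply (21), noting that $\int u^{1/2}d|m_0|<\infty$. This gives

$$\theta-\hat\theta=\omega(r^*)w_0^{-1}\{J^{1/2}Z+\zeta(r^*)b(m_0)Y+o_p(1)\},$$

where $Z$ is standard normal and $|Y|\le1$. Since $r^*\sim hr_n(z)$, this is (8). ∎

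We now justify the comparison in Section 3. Let $k=2$ and $\ell=1$, and let $r$ be of exact order $n^{2/5}$. Under $F_0$, expansions (9) and (14) of Hall (1982) show that his estimator differs by $o_p(\omega(r))$ from $\int X(ru)u^{1-\nu}m_H(du)$.

Let $g$ be smooth, with compact support in $(0,\infty)$ and $|g|\le u^{1+\rho}$. Define $F$ by $n\{1-F(-y)\}=ru+\zeta(r)r^{1/2}g(u)$, where $ru=ncy^{k+1}$. For large $n$ this $F$ belongs to $\mathcal H(\pi)$. Its sample law is contiguous to $P_0$, so the approximation persists.

In (21) we now have $\eta=-\zeta(r)g+o(1)$, with $\eta=0$ near the origin. Hall's estimator is therefore asymptotically normal, with standard deviation $\omega(r)v(m_H)$ and bias $\omega(r)\zeta(r)\int g\,dm_H$. The last integral can be made arbitrarily close to $b(m_H)$. Minimising (14) gives the constant stated in Section 3.

PROOF OF THEOREM 4. Fix $\Pi_0$ and $\mathcal K$. Apply Lemma 2 with $\varepsilon$ less than half the minimum of $\beta$ on $\mathcal K$, so that $b(m)\le d\le Cv(m)$. We condition on pilot values satisfying (24). For $i\ge2$ put

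$$\gamma_i=i/\log(i+2),\qquad z_i=(2\log i)^{1/2},\qquad x_i=z_i^{1/2}.$$

The increments of $\gamma_i$ lie in $(0,1)$ and tend to zero.

In defining the estimator we compute $I$, $\omega$ and $\sigma_n$ from $\nu_0$ and $c_0$. This changes them by factors $1+O(L^{-3})$. Let $r_i$ solve $I(r_i)=e^{-\gamma_i}I(n)$, and call $i$ *usable* if $\exp(L^{1/2})\le r_i\le n/K$.

For usable $i$, solve $r_i=n^{2\rho/(2\rho+1)}$ for $\rho$, and let $\rho_i$ be the nearest point to the solution in the $\rho$-range of $\mathcal K$. Let $T_i$ be the statistic (19) formed with $r_i$ and $m_i=m[\nu_0,\rho_i,r_i]$. Put

$$V_i=\omega(r_i)v(m_i),\qquad B_i=\omega(r_i)b(m_i),\qquad U_i=D(\nu_0,\rho_i)\sigma_n(r_i),$$

and $e_i=(1+2\varepsilon)(z_i+2x_i)U_i$. By (17),

$$z_iB_i+(z_i+2x_i)V_i\le e_i. \tag{30}$$

Let $\mathcal C_i$ be the set of real numbers $a$ such that

$$|T_i-a|\le z_iB_i+x_iV_i,\qquad |T_j-a|\le e_i+(z_j+x_j)V_j\quad\text{for all usable } j>i.$$

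Define $\hat\theta=\max_i(\max\mathcal C_i-e_i)$, where the outer maximum is over usable $i$ for which $\mathcal C_i$ is nonempty.

Suppose $a\in\mathcal C_i$ and $a'\in\mathcal C_j$, where $j\ge i$. Comparing both numbers with $T_j$ and using (30), we find that $|a-a'|\le e_i+e_j$. Consequently

$$\theta\in\mathcal C_i\quad\text{implies}\quad|\hat\theta-\theta|\le e_i. \tag{31}$$

It remains to find an index for which $\theta\in\mathcal C_i$ with high probability and $e_i$ is small.

Let $\varepsilon'>0$, and let $i_0$ be a large integer depending only on $\varepsilon'$. From now on $i$ is the first index at least $i_0$ for which $\zeta(r_i)\le z_i$. Given the pilot values it is not random. Since $I(r_j)<1$ when $\gamma_j>L$, we have $i\le L^2$, and so $z_i\le C(\log L)^{1/2}$. Observe that

$$\log r_n(z)=\tau L+O(\log L),\qquad L^{-1}\le z\le L. \tag{32}$$

Thus $r_i\le r_n(z_i)=o(n)$. By monotonicity of $I(r)/\log r$, we have $\log r_i\ge e^{-\gamma_{i_0}}L$ if $i=i_0$. Otherwise $\log r_i\ge e^{-1}\log r_{i-1}\ge e^{-1}\log r_n(z_{i-1})$. Hence $i$ is usable for large $n$.

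Consider a usable $j\ge i$. If $\zeta(r_j)\ge L^{-1}$, then (32) shows that $\rho_j-\rho$ and $\rho_i-\rho$ are $O(L^{-1}\log L)$. So in all cases $\zeta(r_j)|\rho_j-\rho|\to0$, uniformly in $j$. Lemma 3 now gives, simultaneously for these $j$,

$$|T_j-\theta|\le\zeta(r_j)B_j+\{|Z_j|+o(1)\}V_j, \tag{33}$$

where each $Z_j$ is standard normal. The factors $1+O(L^{-3})$ have been absorbed, since $|Z_j|\le CL$ on the event used in that lemma.

For $j=i$ the first term in (33) is at most $z_iB_i$. For $j>i$ and $\zeta(r_j)<L^{-1}$ it is $o(V_j)$. In the remaining case $D(\nu_0,\rho_j)/D(\nu_0,\rho_i)\to1$. Also $r^{1/2}\sigma_n(r)$ is increasing on the usable range, by (12). Therefore

$$\zeta(r_j)B_j\le z_i(r_j/r_i)^{1/2}U_j\le\{1+o(1)\}z_iU_i\le e_i .$$

It follows that

$$P(\theta\notin\mathcal C_i)\le2\Phi(1-x_{i_0})+2\sum_{j>i_0}\Phi(1-z_j-x_j)+o(1).$$

The terms of the series are $O[j^{-1}\exp\{-\frac12(2\log j)^{3/4}\}]$, so it converges. For large $i_0$ the right side is at most $\varepsilon'+o(1)$.

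We now bound $e_i$. First suppose that $i=i_0$. By (12) and (32), $\gamma_{i_0}\ge(1-2\nu_0)L/C$. Hence $\nu_0\to\frac12$ and $D(\nu_0,\rho_i)\to1$. Since $\sigma_n(r_i)=e^{\gamma_{i_0}/2}\sigma_n(n)$, we obtain $e_i\le C(\varepsilon')\sigma_n(n)$ for large $n$, where the constant depends only on $i_0$.

Next suppose that $i>i_0$, so that $r_i\le r_n(z_i)$ and $r_{i-1}>r_n(z_{i-1})$. By (12) and (32), $\log\{I(n)/I(r_n(z))\}\sim\log R_n$ for $1\le z\le L$. Therefore

$$\{1-o(1)\}\gamma_{i-1}\le\log R_n\le\{1+o(1)\}\gamma_i .$$

Since $\log\gamma_j\sim\log j$, taking $i_0$ large makes each of

$$z_{i-1}/\lambda_n,\qquad (z_i+2x_i)/\lambda_n,\qquad \exp(\gamma_i-\gamma_{i-1})$$

as close to 1 as we please for large $n$.

Furthermore $D(\nu_0,\rho_i)/D(\nu,\rho)\to1$. Along subsequences with $\nu\to\frac12$ this follows from Lemma 1(ii). Along subsequences with $\nu$ bounded away from $\frac12$, the ratio $r_{i-1}/r_i$ is bounded, and so $\rho_i-\rho\to0$. Finally,

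$$\sigma_n(r_i)\le\{1+o(1)\}\,e^{(\gamma_i-\gamma_{i-1})/2}\sigma_n(r_n(z_{i-1})).$$

By (12), the derivative of $\log\sigma_n(r_n(z))$ with respect to $\log z$ lies in $[-1,0]$. Together these facts give $e_i\le(1+2\varepsilon)(1+\varepsilon')\psi_n(\lambda_n)$ for large $i_0$ and $n$.

In view of (31) we have shown that, for every $\varepsilon'>0$,

$$|\hat\theta-\theta|\le(1+2\varepsilon)(1+\varepsilon')\psi_n(\lambda_n)+C(\varepsilon')\sigma_n(n)$$

with probability at least $1-\varepsilon'-o(1)$. The estimator does not depend on $\varepsilon'$, and $C(\varepsilon')$ does not depend on $\varepsilon$ or $\Pi_0$. We complete the proof by letting $\varepsilon\to0$ and $\Pi_0\uparrow\Pi$ sufficiently slowly, as in Theorem 1, treating $\varepsilon'=1,\frac12,\dots,1/j$ at the $j$th stage. ∎

PROOF OF THEOREM 5. Put $t=1-\varepsilon/2$, and fix $Q$ with $e^{Q/2}>4/\varepsilon$. We shall select $M$ values of $\ell$, or equivalently of $\tau$, with two properties. At each of them $\lambda_n^2=2\log M+O(1)$. Also the corresponding values $\psi_{(j)}$ of $\psi_n(\lambda_n)$ are separated by ratios of at least $e^{Q/2}\{1+o(1)\}$.

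In case (i) let $N=(1-2\nu)L$, which tends to infinity. By (12), $\log R_n=(1-\tau)N+O(1)$, and so $\lambda_n^2=2\log N+O(1)$. Take values of $\tau$ at spacing $Q/N$ throughout the range corresponding to $[\ell_0,\ell_1]$. Their number $M$ is of exact order $N$. By (6), successive values of $\log r_n(\lambda_n)$ differ by $\{1+o(1)\}QL/N$. By (12), successive values of $\log I(r_n(\lambda_n))$ then differ by at least $Q+o(1)$. The required separation follows from the uniform continuity of $D$.

In case (ii) fix a large $M$ and take $\tau=e^{-Qj}$ for $M<j\le2M$. These values are available once $\ell_0$ is small enough. Here $\lambda_n^2=2\log(Qj+\log16)$ and $\psi_{(j)}\sim\lambda_ne^{Qj/2}(cnL)^{-1/2}$. Both properties follow.

In either case consider the events

$$E_{(j)}=\{|\tilde\theta+t\psi_{(j)}|\le(1-\varepsilon)\psi_{(j)}\}.$$

On $E_{(j)}$ we have $\varepsilon\psi_{(j)}/2\le-\tilde\theta\le2\psi_{(j)}$, so the events are disjoint for large $n$. The law $P_0$ does not depend on $\ell$. Hence $P_0(E_{(j)})\le1/M$ for some $j=j(n)$.

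Along any subsequence on which the corresponding parameters converge, apply (26) with $z=\lambda_n$. We obtain a member of $\mathcal H_n(\pi)$, with endpoint $-t\psi_{(j)}$, under which

$$P\{|\tilde\theta-\theta|\le(1-\varepsilon)\psi_n(\lambda_n)\}\le CM^{-(1-t)/2}+C/\log M+o(1),$$

where $C$ does not depend on $M$. In case (i) we have $M\to\infty$ with $n$. In case (ii) we may let $M\to\infty$ as $\ell_0\to0$. This proves both assertions. ∎
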